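# Solution sets of pseudoconvex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A vector problem $\min_C f(x)$, $g(x)\in -K$, is studied when its feasible set is compact and convex, the cone $C$ has nonempty interior, and $f$ is continuous and $C$-pseudoconvex in terms of set valued Dini derivatives. The set of its weakly efficient solutions is shown to be an $R_\delta$-set, and an absolute retract when $f$ is strictly $C$-pseudoconvex. In the strict case it is asked which polyhedra occur as solution sets, up to homeomorphism. Every collapsible polyhedron occurs, already for squared Euclidean distances minimized over a cube. If the image space is finite dimensional and the coordinates of $f$ are also pseudoconvex one by one, then no other polyhedron of dimension at most two occurs. Without this additional hypothesis a noncollapsible two-dimensional polyhedron occurs, for a Lipschitz problem in three variables. On the other hand the dunce hat, although contractible, never occurs in the strict case.

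**Keywords** Vector optimization · Pseudoconvex vector functions · Dini derivatives · Weakly efficient set · Absolute retracts · Collapsible polyhedra

**Mathematics Subject Classification** 90C29 · 90C26 · 26B25 · 54C55 · 57Q10

## 1 Introduction

Throughout, $X$, $Y$, $Z$ are real normed spaces, $X_0\subset X$ is convex, and $C\subset Y$, $K\subset Z$ are closed convex cones. For $f:X_0\to Y$ and $g:X_0\to Z$ we study the set $S$ of global weakly efficient solutions (w-minimizers) of
$$\min{}_C\, f(x),\qquad g(x)\in -K. \tag{1}$$
When $g$ is $K$-quasiconvex the feasible set is convex, and we suppose that it is also compact.

Ginchev [9] obtained first-order sufficient conditions for a point to lie in $S$ when $f$ is $C$-pseudoconvex. His definition, a nonsmooth version of one by Cambini [4], restricts $f$ only at those pairs of points whose values are comparable. The coordinates of $f$ need only be *jointly* pseudoconvex, and none of them has to be quasiconvex. We ask whether this freedom produces new solution sets. For a scalar problem it does not, since $S$ is then convex.

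The topology of efficient sets has a long history. Contractibility results for convex problems go back to Peleg [15]. Connectedness and contractibility under various quasiconvexity assumptions were proved by Warburton [18], Luc [13] and Benoist [2], and for set optimization by Chen and Han [5]. Hamada et al. [10] showed that the Pareto set of a smooth strongly convex problem is a simplex under a rank condition. These results do not apply to the class of [9]. Moreover we know of no earlier result, even for convex problems, which decides what contractible spaces can be Pareto sets.

We prove first that a continuous $C$-pseudoconvex $f$ gives nothing new at the level of homotopy: $S$ is an $R_\delta$-set, and in the strict case an absolute retract (Sect. 3). At the level of homeomorphism the answer is different. For continuous strictly $C$-pseudoconvex $f$ and polyhedra of dimension at most two, we obtain in Sects. 4–6
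$$\{\text{collapsible}\}=\left\{\begin{array}{c}\text{solution sets with separately}\\ \text{pseudoconvex coordinates}\end{array}\right\}\subsetneq\{\text{solution sets}\}\subsetneq\{\text{contractible}\}.$$
The equality appears to be new already for strictly convex problems. It resembles the metric characterizations of collapsible 2-complexes by Isbell [12] and White [19], and the proof of necessity uses a farthest point argument of their kind. The first strict inclusion comes from a tangle of four broken lines in a box. We do not determine the third class exactly, nor the second one in dimensions above two.

## 2 Concepts of pseudoconvexity

Let $F=\{x\in X_0\mid g(x)\in -K\}$. The following hypotheses are assumed in the whole paper:

*$F$ is nonempty, compact and convex, $f$ is continuous on $F$, $\operatorname{int}C\neq\emptyset$ and $C\ne Y$.*

In $Y$ we write $a\le b$ for $b-a\in C$, and $a<b$ for $b-a\in\operatorname{int}C$. By separation, $a<b$ holds if and only if $\langle\xi,b-a\rangle>0$ for all nonzero $\xi$ in the positive polar cone $C'$. Thus
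$$S=\{x\in F\mid \text{there is no } y\in F \text{ with } f(y)<f(x)\}.$$

In [9] the space $Y$ is extended to a space $\overline Y$ by one infinite element for each ray, and $C$ is extended accordingly to $\overline C$. The Dini derivative $f^{[1]}_-(x,u)$ consists of the limits in $\overline Y$ of $(f(x+t_ku)-f(x))/t_k$ along sequences $t_k\to0^+$. We need only the fact that the finite part of the open set $\overline{\operatorname{int}}\,\overline C$ is $\operatorname{int}C$.

**Definition 2.1** ([9]) The function $f$ is *$C$-pseudoconvex* on $F$ if
$$f^{[1]}_-(x,y-x)\cap-\overline{\operatorname{int}}\,\overline C\neq\emptyset$$
for all $x,y\in F$ with $f(y)<f(x)$. It is *strictly $C$-pseudoconvex* on $F$ if the same holds for all distinct $x,y\in F$ with $f(y)\le f(x)$.

For the pairs $x,y$ in question it follows that
$$f(x+t_k(y-x))<f(x)\quad\text{for some sequence } t_k\to0^+. \tag{2}$$
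In particular, in the strict case,
$$x\in S,\quad y\in F,\quad f(y)\le f(x)\quad\Longrightarrow\quad y=x. \tag{3}$$

**Definition 2.2** Let $Y=\mathbb R^m$. The function $f$ is *separately pseudoconvex* on $F$ if there are linearly independent $\xi^1,\dots,\xi^m\in C'$ such that each scalar function $\langle\xi^i,f\rangle$ is pseudoconvex on $F$.

For $C=\mathbb R^m_+$ this holds when all coordinates of $f$ are pseudoconvex. For a pointed cone $C$ it holds for every $C$-convex $f$.

**Definition 2.3** A topological space is *realizable* if it is homeomorphic to $S$ for some problem (1) in which $f$ is strictly $C$-pseudoconvex on $F$. It is *separately realizable* if $f$ can be chosen to be in addition separately pseudoconvex.

**Remark 2.1** In Sects. 2–4 pseudoconvexity is used only through (2). Hence the results there also cover the classical case $C=\mathbb R^m_+$ with continuous strictly quasiconvex coordinates.

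Although $f$ need not be quasiconvex, it is monotone along certain rays.

**Lemma 2.1** *Let $f$ be $C$-pseudoconvex on $F$. Let $y\in F$, $u\ne0$, $0<s<t$, and suppose that the points $x_\tau=y+\tau u$ lie in $F$ for $0\le\tau\le t$. If $f(y)<f(x_s)$, then $f(x_s)<f(x_t)$. When $f$ is strictly $C$-pseudoconvex, it is enough to assume $f(y)\le f(x_s)$.*

*Proof* Suppose first that $f(y)<f(x_\tau)$ for all $\tau\in[s,t]$. Take $\xi\in C'\setminus\{0\}$. By (2) no point of $(s,t]$ minimizes $\tau\mapsto\langle\xi,f(x_\tau)\rangle$ on $[s,t]$. Hence $\langle\xi,f(x_s)\rangle<\langle\xi,f(x_t)\rangle$. Since $\xi$ is arbitrary, $f(x_s)<f(x_t)$.

In general, suppose that there is a first $\tau^*\in(s,t]$ at which $f(y)<f(x_{\tau^*})$ fails. The preceding paragraph and continuity give $f(x_{\tau^*})\ge f(x_s)>f(y)$, a contradiction. This proves the first claim.

In the strict case (2) gives $s'\in(0,s)$ with $f(x_{s'})<f(x_s)$. Apply the first claim with $x_{s'}$ in place of $y$. □

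## 3 The set of the w-minimizers

Fix $e\in\operatorname{int}C$. The function $\gamma(v)=\max\{s\in\mathbb R\mid v-se\in C\}$ is finite and Lipschitz on $Y$; it is the usual scalarizing function [8] up to signs. Put
$$\mu(x)=\max_{y\in F}\gamma(f(x)-f(y)),\qquad x\in F .$$
Then $\mu$ is continuous and nonnegative, and its zero set is $S$. Moreover $f(z)\le f(x)$ implies $\mu(z)\le\mu(x)$, and $f(z)<f(x)$ implies $\mu(z)<\mu(x)$.

The next lemma is a vector analogue of the deformation lemma for continuous functionals [6].

**Lemma 3.1** *Let $f$ be $C$-pseudoconvex on $F$. There is a homotopy $H_t:F\to F$, $0\le t<\infty$, such that $H_0$ is the identity, every $H_t$ fixes the points of $S$, and*
$$f(H_tx)\le f(H_sx)\quad(s\le t),\qquad \mu(H_kx)\le 1/k\quad(k=1,2,\dots)$$
*for all $x\in F$.*

*Proof* Let $x\in F\setminus S$ and choose $y\in F$ with $f(y)<f(x)$. The set $U=\{z\in F\mid f(y)<f(z)\}$ is open in $F$, contains $x$, and misses $S$. Choose a continuous $\theta:F\to[0,1]$ with $\theta(x)>0$, so small and with so small a support that
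$$M_t(z)=z+t\,\theta(z)(y-z)\in U\qquad\text{whenever }\theta(z)>0,\ 0\le t\le1 .$$
We call the homotopy $M_t$ a move. It fixes $S$. By Lemma 2.1, $f(M_t(z))$ decreases strictly in $t$ when $\theta(z)>0$.

Given $k$, cover the compact set $\{\mu\ge1/k\}$ by the sets $\{\theta>0\}$ of finitely many moves. Let $P$ be the composition of their end maps. Every point of $\{\mu\ge 1/k\}$ is displaced by at least one of these moves. So $\mu(Pz)<\mu(z)$ on this set, and by compactness the decrease there is at least some $\delta>0$. Since $P$ nowhere increases $\mu$, some power of $P$ maps $F$ into $\{\mu\le1/k\}$. Perform the corresponding finite sequence of moves during the time interval $[k-1,k]$. □

A compact metric space is an *$R_\delta$-set* if it is the intersection of a decreasing sequence of nonempty compact contractible spaces; see [11]. Such a set is connected and has the Čech cohomology of a point.

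**Theorem 3.1** *Let $f$ be $C$-pseudoconvex on $F$. Then $S$ is an $R_\delta$-set. If $f$ is strictly $C$-pseudoconvex, then there is a continuous retraction $r:F\to S$ such that*
$$f(r(x))\le f(x)\quad\text{for all }x\in F. \tag{4}$$
*In that case $S$ is an absolute retract, and in particular is contractible.*

*Proof* The compact set $F_k=\{\mu\le1/k\}$ is invariant under $H_t$ and contains $H_k(F)$. So its identity map is homotopic in $F_k$ to a map which factors through the convex set $F$. Thus $F_k$ is nonempty and contractible, and $S=\bigcap_kF_k$.

In the strict case, compactness and (3) give
$$\delta_k:=\sup\{\|z-x\|\mid x\in F_k,\ z\in F,\ f(z)\le f(x)\}\to0 .$$
Since $\|H_tx-H_kx\|\le\delta_k$ for $t\ge k$, the maps $H_t$ converge uniformly. Their limit is a retraction onto $S$ satisfying (4). A retract of a convex subset of a normed space is an absolute retract. □

Strictness cannot be dropped from the second part.

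**Example 3.1** Let $\Gamma$ be the closure of $\{(\cos s,\sin s,\sin(1/s))\mid 0<s\le\pi/2\}$. Take $F=\operatorname{co}\Gamma$, $f(x)=(-x_1,-x_2)$ and $C=\mathbb R^2_+$. The w-minimizers are the points of $F$ lying over the unit circle. Since the points of the circle are extreme, $S=\Gamma$. This set is not arcwise connected.

## 4 Necessary conditions

We now look for restrictions on $S$ which go beyond contractibility. The first holds at every point.

**Theorem 4.1** *Let $f$ be strictly $C$-pseudoconvex on $F$, let $y\in S$, and let $N$ be a neighbourhood of $y$ in $S$. Then the identity of $S\setminus\{y\}$ is homotopic in $S\setminus\{y\}$ to a map with values in $N\setminus\{y\}$. In particular, if $N\setminus\{y\}$ is nonempty and arcwise connected, then*
$$\pi_1(N\setminus\{y\})\to\pi_1(S\setminus\{y\})$$
*is surjective.*

*Proof* For $z\in S\setminus\{y\}$ and $0\le t<1$ put $z_t=(1-t)z+ty$ and $Q_t(z)=r(z_t)$. Then $Q_0$ is the identity, and $Q_t\to y$ uniformly as $t\to1$. It remains to show that $Q_t(z)\ne y$ for $0<t<1$. Otherwise $f(y)\le f(z_t)$ by (4), and Lemma 2.1 gives $f(z_t)<f(z)$. This contradicts $z\in S$. □

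**Example 4.1** The dunce hat $D$ is obtained from a triangle $v_1v_2v_3$ by identifying its oriented sides $v_1v_2$, $v_2v_3$, $v_1v_3$, which we number $1,2,3$. It is contractible [20]. We show that it is not realizable.

Let $v$ be the common image of the vertices. The space $D\setminus\{v\}$ deformation retracts onto the graph formed by the three segments from the centre of the triangle to the identified midpoints of the sides. Its fundamental group is therefore free on two loops $\alpha,\beta$. Both enter the triangle through side 1; the loop $\alpha$ leaves through side 3, and $\beta$ through side 2.

The link of $v$ has two vertices $p,p'$, near the beginning and near the end of the identified side. It has three edges:

- the corner $v_1$ gives a loop at $p$, representing $\alpha$;
- the corner $v_2$ gives a path from $p$ to $p'$, representing $\beta^{-1}$;
- the corner $v_3$ gives a loop at $p'$, representing $\beta^{-1}\alpha$.

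Hence the image of the fundamental group of the link is generated by $\alpha$ and $\beta^{-2}\alpha\beta$. Map $\alpha$ to a transposition and $\beta$ to a 3-cycle in the symmetric group on three letters. This homomorphism is surjective, but it sends both generators of the subgroup to the same transposition. So the subgroup is proper, and the conclusion of Theorem 4.1 fails at $v$.

Separate pseudoconvexity gives a second restriction, which may be read as the existence of extreme points.

**Theorem 4.2** *Let $f$ be strictly $C$-pseudoconvex and separately pseudoconvex on $F$. Then every compact set $E\subset S$ with at least two points contains a point $y$ such that the inclusion $E\setminus\{y\}\to S\setminus\{y\}$ is homotopic to a constant map.*

*Proof* Let $\xi^1,\dots,\xi^m$ be as in Definition 2.2, and let $x^0$ minimize $\sum_i\langle\xi^i,f\rangle$ on $F$. Then $x^0\in S$. Put
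$$\psi_i(x)=\langle\xi^i,f(x)-f(x^0)\rangle,\qquad\varphi=\max_i\psi_i .$$
If $\varphi(x)\le0$, then all $\psi_i(x)$ vanish, since their sum is nonnegative. So $f(x)=f(x^0)$, and $x=x^0$ by (3). Thus $\varphi>0$ on $F\setminus\{x^0\}$.

Let $z\neq x^0$, $0<t\le1$ and $z_t=(1-t)z+tx^0$. If $\psi_i(z_t)>0$, then Lemma 2.1 for the scalar function $\psi_i$ gives $\psi_i(z_t)<\psi_i(z)\le\varphi(z)$. Otherwise $\psi_i(z_t)\le0<\varphi(z)$. Together with (4) this yields
$$\varphi(r(z_t))\le\varphi(z_t)<\varphi(z). \tag{5}$$

Let $y$ maximize $\varphi$ on $E$, so that $y\ne x^0$. By (5) the homotopy $(z,t)\mapsto r((1-t)z+tx^0)$ contracts $E\setminus\{y\}$ to $x^0$ without meeting $y$. □

A *polyhedron* is the underlying space of a finite simplicial complex. It is *collapsible* if some triangulation can be reduced to a vertex by elementary collapses.

Let $\Sigma$ be a complex of dimension at most two. By a *core* of $\Sigma$ we mean a nonempty union $E$ of triangles of $\Sigma$ in which every edge of $E$ belongs to at least two triangles of $E$. If $\Sigma$ has no core, then every subcomplex of $\Sigma$ collapses to a graph, because a triangle with a free edge can be removed as long as any triangle remains.

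**Theorem 4.3** *Let $\Sigma$ be a finite simplicial complex of dimension at most two whose underlying space is separately realizable. Then $\Sigma$ has no core and is collapsible.*

*Proof* Identify the underlying space with $S$. Suppose that $E$ is a core, and take $y\in E$ from Theorem 4.2. After a subdivision we may assume that $y$ is a vertex.

The link of $y$ in $E$ is a nonempty graph all of whose vertices have degree at least two, so it contains a cycle. Its first homology injects into that of the link of $y$ in $S$, which is also a graph. Hence
$$H_2(E,E\setminus\{y\})\to H_2(S,S\setminus\{y\})$$
is not zero. Since $S$ is contractible, the boundary map $H_2(S,S\setminus\{y\})\to H_1(S\setminus\{y\})$ is injective. But the composition of these two maps factors through $H_1(E\setminus\{y\})\to H_1(S\setminus\{y\})$, which is zero by the choice of $y$. This is a contradiction.

So $\Sigma$ has no core and collapses to a graph. This graph is contractible, hence a tree, and a tree collapses to a vertex. □

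For instance, Bing's house with two rooms [3] is not the Pareto set of any problem with continuous strictly convex objectives on a compact convex set.

## 5 Sufficient conditions

In this section $X=\mathbb R^n$ with the Euclidean norm, $C=\mathbb R^m_+$, and $X_0=F$ is a convex polytope.

We use the following theorem of Mai and Tang [14] and van de Vel [17]: *every collapsible polyhedron is homeomorphic to the cubical complex of a finite median graph.* We also use the standard description of such a complex by half-spaces (see [1]).

Let $\mathcal H$ be the finite family of nonempty proper half-spaces of the graph. It is ordered by inclusion, and complementation $h\mapsto h^*$ reverses the order. Choose one member of each pair $\{h,h^*\}$, and thereby identify $\mathbb R^n$ with
$$\{x\in\mathbb R^{\mathcal H}\mid x_h+x_{h^*}=1\text{ for all }h\}.$$
Then the cubical complex is
$$M=\{x\in[0,1]^n\mid x_h=0\ \text{ or }\ x_k=1\quad\text{whenever }h\subsetneq k\}. \tag{6}$$

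**Theorem 5.1** *Every collapsible polyhedron is separately realizable. More precisely, it is homeomorphic to the set of w-minimizers of*
$$f(x)=(\|x-b^1\|^2,\dots,\|x-b^m\|^2)$$
*on $F=[0,1]^n$, for suitable $n$ and $b^1,\dots,b^m\in\mathbb R^n$.*

*Proof* The coordinates of such an $f$ are smooth and strictly convex, so $f$ is strictly $C$-pseudoconvex and separately pseudoconvex. Its w-minimizers are the minimizers of the convex combinations
$$\sum_i\lambda_if_i(x)=\Big\|x-\sum_i\lambda_ib^i\Big\|^2+\text{const}.$$
So $S=\Pi(P)$, where $P=\operatorname{co}\{b^1,\dots,b^m\}$ and $\Pi$ is the metric projection onto the cube. The map $\Pi$ truncates each coordinate to $[0,1]$.

It is therefore enough to find a polytope $P$ with $\Pi(P)=M$, where $M$ is given by (6). Take
$$P=\{z\in\mathbb R^n\mid z_k\ge z_h+1\text{ whenever }h\subsetneq k,\quad |z_h|\le|\mathcal H|\text{ for all }h\}.$$
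If $z\in P$, $h\subsetneq k$ and $z_h>0$, then $z_k>1$. Hence $\Pi(P)\subset M$.

Conversely, for $x\in M$ put
$$z_h=x_h+\sum_{l\subsetneq h}x_l-\sum_{l\supsetneq h}(1-x_l).$$
Then $z_h+z_{h^*}=1$ and $|z_h|\le|\mathcal H|$. By (6) the first sum vanishes unless $x_h=1$, and the second vanishes unless $x_h=0$. Hence $\Pi(z)=x$. Finally, for $h\subsetneq k$,
$$z_k-z_h\ge(x_k-x_h)+x_h+(1-x_k)=1 .$$
So $z\in P$. □

The second construction uses the joint character of Definition 2.1. Let $F$ be an $n$-dimensional convex polytope, $n\ge2$. A *room* is an $n$-dimensional convex polytope $R\subset F$ together with a chosen facet, its *door*, which lies in the boundary of $F$. We write $R^\circ$ for the union of the interior of $R$ and the relative interior of its door. This set is open in $F$.

**Theorem 5.2** *Let $R_1,\dots,R_s$ be rooms in $F$ with pairwise disjoint interiors. There is a Lipschitz function $f:F\to\mathbb R^m$, strictly $\mathbb R^m_+$-pseudoconvex on $F$, whose set of w-minimizers is*
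$$S=F\setminus(R_1^\circ\cup\dots\cup R_s^\circ).$$

*Proof* $1^0$. *One room.* Fix $j$. Choose a point $o^j$ just outside the door of $R_j$ and strictly on the inner side of all its other facets. In this step we use affine coordinates with origin $o^j$ in which the door lies in the hyperplane $x_n=1$. Then $x_n\ge1$ on $F$.

Write the other facet inequalities of $R_j$ as $\ell(x)\ge0$, with $\ell$ affine and $\ell(0)=1$. Put
$$d_j(x)=\max\Big(0,\ \min_\ell\ell(x)\Big).$$
Then $R_j^\circ=\{x\in F\mid d_j(x)>0\}$. If $d_j(x)\ge1$ for some $x\in F$, then $R_j$ contains the whole ray $\{tx\mid t\ge1\}$, which is impossible. So $d_j\le1-c$ on $F$ for some $c>0$.

Given $x\in R_j^\circ$, write a direction as $w=\theta x+v$ with $v_n=0$. There is a constant $L>0$ such that the directional derivative of $d_j$ satisfies
$$d_j'(x,w)\le-c\,\theta+L\|v\|_\infty\qquad\text{when }\theta\ge0. \tag{7}$$

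Put $N=1+2L/c$. Choose $\kappa>0$ with $\kappa\|x\|^2<1$ and $2\kappa\|x\|_1\le1$ on $F$. Let $\mathcal Q_j$ consist of the functions
$$q(x)=\frac{1+\kappa\|x\|^2\pm Nx_k}{x_n},\qquad k=1,\dots,n-1 .$$
Each is a strictly convex function divided by a positive affine one. Therefore
$$x,y\in F,\quad y\ne x,\quad q(y)\le q(x)\quad\Longrightarrow\quad q'(x,y-x)<0. \tag{8}$$
A direct calculation gives
$$x_n\,q'(x,w)=-\theta(1-\kappa\|x\|^2)+2\kappa\langle x,v\rangle\pm Nv_k. \tag{9}$$
If (9) is negative for all $q\in\mathcal Q_j$, then $\theta>0$ and $(N-1)\|v\|_\infty<\theta$. In that case (7) gives $d_j'(x,w)\le-c\theta/2$, while $\|w\|$ is at most a constant multiple of $\theta$. Hence there is $c_j>0$ such that for all $x\in R_j^\circ$ and all $w$,
$$q'(x,w)<0\ \text{ for all }q\in\mathcal Q_j\quad\Longrightarrow\quad d_j'(x,w)\le-c_j\|w\|. \tag{10}$$
By (9), the premise of (10) holds for $w=x-o^j$. This direction is admissible for $F$ at $x$.

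$2^0$. *All rooms.* Return to the original coordinates, adjusting the constants $c_j$, and put $d=d_1+\dots+d_s$. Let the coordinates of $f$ be
$$\pm x_k+\Lambda d(x)\quad(k=1,\dots,n),\qquad q(x)+\Lambda\big(d(x)-d_j(x)\big)\quad(q\in\mathcal Q_j,\ j=1,\dots,s).$$
Here $\Lambda$ is so large that every $\Lambda c_j$ exceeds the Lipschitz constants on $F$ of all the functions $x_k$ and $q$.

Suppose that $d(x)=0$ and $f(y)\le f(x)$. The first group of coordinates gives $\Lambda d(y)+|y_k-x_k|\le0$ for all $k$, so $y=x$. Thus $x$ is a w-minimizer, and Definition 2.1 imposes no condition at $x$.

Now let $x\in R_j^\circ$. The sets $R_i^\circ$ are open in $F$ and pairwise disjoint, so $d=d_j$ near $x$. Let $w$ be an admissible direction with $q'(x,w)<0$ for all $q\in\mathcal Q_j$. The coordinates of $f$ belonging to $\mathcal Q_j$ coincide with these $q$ near $x$. Every other coordinate contains the term $\Lambda d_j$, and has negative derivative by (10). So
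$$f'(x,w)\in-\operatorname{int}\mathbb R^m_+. \tag{11}$$
Taking $w=x-o^j$ shows that $x$ is not a w-minimizer.

Finally, let $y\ne x$ and $f(y)\le f(x)$. For $q\in\mathcal Q_j$ we get
$$q(y)\le q(y)+\Lambda(d(y)-d_j(y))\le q(x).$$
By (8) the direction $w=y-x$ is of the kind just considered. So (11) holds, which proves strict pseudoconvexity. □

**Remark 5.1** Moving the points of each $R_j^\circ$ away from $o^j$ defines a deformation retraction of $F$ onto $S$ along segments. Its end map is
$$\hat r(x)=x+\sum_j\frac{d_j(x)}{1-d_j(x)}\,(x-o^j),$$
and $\hat r$ is constant on each of these segments. Hence $F\setminus\hat r^{-1}(A)$ deformation retracts onto $S\setminus A$ for every $A\subset S$.

## 6 The two-dimensional case

Theorems 4.3 and 5.1 together give a characterization.

**Theorem 6.1** *A polyhedron of dimension at most two is separately realizable if and only if it is collapsible.*

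By Remark 2.1 and Theorem 5.1, the same polyhedra are obtained in dimension at most two when one admits exactly the problems with $C=\mathbb R^m_+$ and continuous strictly convex coordinates, or exactly those with continuous strictly quasiconvex coordinates. The next theorem shows that joint pseudoconvexity gives more.

**Theorem 6.2** *There are a box $F\subset\mathbb R^3$ and a Lipschitz, strictly $\mathbb R^m_+$-pseudoconvex function $f:F\to\mathbb R^m$ whose set $S$ of w-minimizers is a two-dimensional polyhedron which is not separately realizable. In particular $S$ is contractible but not collapsible.*

*Proof* We write the points of $\mathbb R^3$ as $(x,y,z)$ and call the $z$-direction vertical. Let
$$F=[-3,3]^2\times[-5,5],\qquad\rho(x,y,z)=(-y,x,-z).$$
Indices $i$ are taken modulo 4.

$1^0$. *A tangle.* Let $V_0$ be the union of the two segments joining $a^0=(1,2,2)$ to the points
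$$\left(\tfrac12,-3,-\tfrac52\right)\quad\text{and}\quad\left(\tfrac32,-3,-\tfrac72\right).$$
We call these segments the *sides* of $V_0$, and $a^0$ its *vertex*. Put
$$V_i=\rho^i(V_0),\qquad a^i=\rho^i(a^0),\qquad T=V_0\cup V_1\cup V_2\cup V_3,\qquad A=\{a^0,a^1,a^2,a^3\}.$$

Project vertically. The projection of $V_0$ lies in the strip $\frac12\le x\le\frac32$ and runs from $y=2$ to $y=-3$. Hence the projections of $V_i$ and $V_{i+2}$ are disjoint, and each side of $V_i$ crosses each side of $V_{i+1}$ exactly once. There are 16 crossings. Starting from its vertex, a side of $V_i$ first crosses both sides of $V_{i+1}$, and then both sides of $V_{i-1}$.

The set $V_0$ lies in the plane $z=y-x+1$, and $V_1$ lies in the plane $z=x+y-1$. The difference of these heights is $2(1-x)$, and the two sides of $V_0$ lie in $x\le1$ and $x\ge 1$ respectively. By symmetry we conclude that, for every $i$,

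*one side of $V_i$ passes over both sides of $V_{i+1}$, and the other passes under both.*

In particular $T$ consists of four disjoint arcs, with their ends on the lateral faces of $F$.

$2^0$. *The group $G=\pi_1(F\setminus T)$ is not free.* We count Fox colourings (see [16]). The Wirtinger presentation [7] of $G$ has 20 generators, one for each arc of the diagram, and 16 relations, one for each crossing. Its abelianization is $\mathbb Z^4$. So if $G$ were free, it would have rank 4.

Let $p$ be an odd prime. Assign to each arc a colour $c\in\mathbb Z_p$, and to the corresponding generator the reflection $\zeta\mapsto2c-\zeta$ of $\mathbb Z_p$. This defines a homomorphism from $G$ to the dihedral group of order $2p$ exactly when, at every crossing,
$$2c_{\rm over}=c_{\rm under}+c'_{\rm under}. \tag{12}$$
Different colourings give different homomorphisms, and all of them induce the same homomorphism to $\mathbb Z_2$. A free group of rank 4 has only $p^4$ homomorphisms to the dihedral group which induce a given one to $\mathbb Z_2$. So it is enough to show that, for some $p$, the 16 equations (12) in 20 unknowns are linearly dependent.

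Let $\sigma_i$ be the difference of the colours of the two sides of $V_i$, taken between its crossings with $V_{i+1}$ and those with $V_{i-1}$. The $\sigma_i$ are nonzero linear forms in disjoint sets of unknowns.

Consider the four crossings of $V_i$ with $V_{i+1}$. Both sides of $V_i$ arrive there with the colour $c$ of the vertex, and the upper side keeps this colour. Both sides of $V_{i+1}$ pass under the upper side, which only changes the sign of the difference of their colours. So they pass over the lower side with colours $c'$, $c''$ such that $c'-c''=\pm\sigma_{i+1}$. The lower side therefore leaves with the colour
$$2c''-(2c'-c)=c\pm2\sigma_{i+1}.$$
Thus, for a sign $\varepsilon_i$ independent of $p$, the nonzero form $\sigma_i-2\varepsilon_i\sigma_{i+1}$ is a linear combination of the four equations (12) at these crossings.

The four forms $\sigma_i-2\varepsilon_i\sigma_{i+1}$ are linearly dependent when
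$$16\,\varepsilon_0\varepsilon_1\varepsilon_2\varepsilon_3\equiv1\pmod p .$$
This holds for $p=3$ or for $p=17$, according to the sign of the product. The four forms come from disjoint groups of equations, so the equations (12) are then dependent.

$3^0$. *A partition of $F$ into rooms.* For each of the eight sides, introduce affine functions $\alpha$ and $\beta$ on $\mathbb R^3$. The function $\alpha$ is the signed distance from the vertical plane containing the side. The function $\beta$ is the height above the plane which contains the side and the horizontal direction normal to it. For small $\delta>0$ consider the thin prism
$$|\alpha|/\delta^2+|\beta|/\delta\le1 .$$
Intersect it with $F$ and with a half-space: $x\le1$ or $x\ge1$ for the two sides of $V_0$, and the images of these under $\rho^i$ for the sides of $V_i$. We call the resulting polytope a *beam*.

For small $\delta$ the eight beams have disjoint interiors. Each is a room whose door lies on a lateral face of $F$ and contains the end of the side in its relative interior. The two beams of $V_i$ together cover a neighbourhood of $a^i$.

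Around the 16 crossing points choose small pairwise disjoint squares $Q$, independent of $\delta$. Choose them so that only two sides pass over each $Q$, and these two are strictly separated there by a horizontal plane $z=z_Q$. For small $\delta$ the box $Q\times[z_Q,5]$ meets exactly one beam. The closure of the rest of this box is the union of its intersections with the four convex sets
$$\Big\{\eta\alpha\ge0,\ \ \frac{\eta\alpha}{\delta^2}-\frac\beta\delta\ge1\Big\},\qquad\Big\{\eta\alpha\ge0,\ \ \frac{\eta\alpha}{\delta^2}-\frac\beta\delta\le1\le\frac{\eta\alpha}{\delta^2}+\frac\beta\delta\Big\},\qquad\eta=\pm1 .$$
These four polytopes have disjoint interiors, and each has a facet in $Q\times\{5\}$. Indeed, those of the first kind contain the points of the top face where $\eta\alpha$ exceeds a constant multiple of $\delta$. Those of the second kind contain the points of the top face where $0<\eta\alpha<\delta^2$. So all four are rooms. The box $Q\times[-5,z_Q]$ is divided in the same way, with $-\beta$ in place of $\beta$ and with the doors at the bottom.

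Outside the squares $Q$, the projections of the beams have disjoint interiors. Cut this remaining part of $[-3,3]^2$ into convex polygons, each of one of two types:

- The interior of the polygon misses the projections of all beams. Then the whole column over it is a room with its door at the top.
- The polygon lies in the projection of one beam, and the upper and lower boundaries of the beam are affine over it. Then the parts of the column above and below the beam are rooms, with doors at the top and at the bottom.

We have covered $F$ by finitely many rooms with disjoint interiors. Theorem 5.2 gives $f$, and $S$ is a polyhedron of dimension two.

$4^0$. *Conclusion.* For each beam choose the point $o^j$ on the prolongation of the corresponding side. The vertex $a^i$ belongs to no room other than the two beams of $V_i$. Hence $\hat r^{-1}(A)=T$. By Remark 5.1 and step $2^0$, the group $\pi_1(S\setminus A)\cong G$ is not free.

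Triangulate $S$ so that the points of $A$ are vertices, and suppose that $S$ is separately realizable. By Theorem 4.3 the triangulation has no core, so every subcomplex collapses to a graph. The space $S\setminus A$ deformation retracts onto the subcomplex spanned by the vertices outside $A$. Its fundamental group is therefore free, a contradiction.

Finally, $S$ is contractible by Theorem 3.1, and it is not collapsible by Theorem 5.1. □

Theorem 6.1, Theorem 6.2 and Example 4.1 give the three relations displayed in the introduction. It remains open whether the condition of Theorem 4.1, imposed at every point of a contractible two-dimensional polyhedron, is sufficient for realizability.
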